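\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand\Bc{{\mathcal B}}
\newcommand\CO{{\operatorname{CO}}}
\newcommand\Cpx{{\mathbb C}}
\newcommand\Finv{F^{\langle-1\rangle}}
\newcommand\Pc{{\mathcal P}}
\newcommand\PC{{\operatorname{PC}}}
\newcommand\pihat{{\hat\pi}}
\newcommand\Reals{{\mathbb R}}
\newcommand\sigmat{{\tilde\sigma}}

\begin{document}

\title[A sieve for purely crossing partitions]{Counting purely crossing partitions by inclusion--exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Dykema's formula, which expresses the generating function of purely crossing partitions through that of the Bell numbers, is proved by evaluating one alternating sum in two ways.
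The same argument gives his weighted identities and their function-valued versions for random Vandermonde matrices.
\end{abstract}

\maketitle

\section{Introduction}

Write $\Pc(n)$ for the set of partitions of $[n]=\{1,\ldots,n\}$, with $\Pc(0)=\{\emptyset\}$, and put $\Pc=\bigcup_{n\ge0}\Pc(n)$.
The \emph{atoms} of $\pi\in\Pc(n)$ are the elements of $[n]$, and an \emph{interval} is a nonempty set of consecutive atoms.
A union of blocks of $\pi$ is said to \emph{split} $\pi$.
An atom $i\ge2$ is a \emph{repeat} if it lies in the block of $i-1$.

\begin{defi}
Consider these conditions on $\pi\in\Pc(n)$, where $n\ge1$:
\begin{enumerate}[label=(\alph*),leftmargin=25pt]
\item\label{it:a} $[n]$ is the only interval that splits $\pi$;
\item\label{it:b} $\pi$ has no repeats;
\item\label{it:c} $1$ and $n$ lie in different blocks.
\end{enumerate}
The partition is \emph{connected} if it satisfies~\ref{it:a}, and \emph{purely crossing} if it satisfies all three.
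These two classes are denoted by $\CO$ and $\PC$.
The class defined by \ref{it:a} and~\ref{it:b} is denoted by $\PC^+$.
\end{defi}

Boedihardjo and Dykema~\cite{BD} were led to $\PC$ by moment computations for random Vandermonde matrices, and Dykema~\cite{Dy} enumerated it.
Let $A(x)$ count purely crossing partitions by their number of atoms, let $D(x)=\sum_{n\ge0}|\Pc(n)|x^n$, and put $F(x)=xD(x)$.
His result is a chain of three identities, which combine to give
\begin{equation}\label{eq:main}
1+A(x)=\frac{x}{(1+x)^2\,\Finv\big(x/(1+x)\big)}.
\end{equation}
He proves them with arbitrary complex weights on $\PC$.

The proof in~\cite{Dy} descends from $\Pc$ to $\CO$ by means of the noncrossing closure, and then from $\CO$ to $\PC^+$ by contracting runs.
Each step requires a canonical decomposition and a proof of its uniqueness.
The first step is the enumeration of connected partitions, for which see Beissinger~\cite{Be}, Lehner~\cite{Le} and Klazar~\cite{Kl}.
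Cerbai and Claesson~\cite{CC} recently reached the same numbers through a substitution decomposition.

Here we pass from $\Pc$ to $\PC^+$ in one step, with no canonical decomposition.
We mark any set of repeats and of embedded members of $\PC^+$, with a minus sign for each mark.
Every nonempty partition has something to mark, so the signed sum is $1$.
Deleting what is marked leaves an \emph{arbitrary} partition, so the sum can also be written in terms of $D$.
This proves~\eqref{eq:main} without counting connected partitions and without using noncrossing ones.

The method is modelled on that of Albert, Atkinson and Klazar~\cite[Section~3]{AAK}, who count simple permutations by marking minimal blocks.
Boag, Gull and Cohen~\cite{BGC} use inclusion--exclusion over disjoint connected segments to sum diagrams in many-body physics.
Removing repeated letters by the substitution $x\mapsto x/(1+x)$ is the classical device for Smirnov words~\cite[Chapter~III]{FS}.
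What we add is the observation that, for set partitions, the two kinds of marks never overlap, so that one sieve handles both.

Section~\ref{sec:gf} proves~\eqref{eq:main} and the weighted identities of \cite[Lemmas 2.3, 2.8 and 2.12]{Dy}.
Noncrossing partitions occur only in its last lemma, because the weights in~\cite{Dy} are defined through them.
Section~\ref{sec:vdm} applies the same sieve to the function-valued series of \cite[Proposition~3.1]{Dy}.
No result of~\cite{Dy} is assumed.

\smallskip\noindent
{\bf Notation.}
The number of atoms of $\pi$ is $\|\pi\|$.
The restrictions of $\pi$ to a set $S$ of atoms and to its complement are $\pi|_S$ and $\pi-S$, with atoms renumbered in increasing order when necessary.
For $\sigma\in\Pc$, the partition $\sigmat$ is formed by appending a new last atom and putting it in the block of $1$.
When $\sigma=\emptyset$, this means the partition with one atom.
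Compositional inverses carry the exponent $\langle-1\rangle$.

\section{Generating functions and marked partitions}\label{sec:gf}

\begin{defi}
A \emph{multiplicative weight} is a function $d:\Pc\to\Cpx$ with $d(\emptyset)=1$ such that
\begin{enumerate}[label=(W\arabic*),leftmargin=38pt]
\item\label{W1} $d(\pi)=d(\pi|_I)\,d(\pi-I)$ if the interval $I$ splits $\pi$;
\item\label{W2} $d(\pi)=d(\pi-i)$ if $i$ is a repeat of $\pi$;
\item\label{W3} $d(\sigmat)=d(\sigma)$ if $\sigma\in\PC\cup\{\emptyset\}$.
\end{enumerate}
\end{defi}

Plain counting is the case $d\equiv1$, and Lemma~\ref{lem:weights} shows that all the weights of~\cite{Dy} are included.
Fix a multiplicative weight.
Let $A(x)$, $B(x)$, $C(x)$ and $D(x)$ be the formal sums of $d(\pi)x^{\|\pi\|}$ over $\PC$, $\PC^+$, $\CO$ and $\Pc$, respectively.

We first supply a proof of an observation from \cite[Lemmas 2.2 and 2.3]{Dy}.

\begin{lemma}\label{lem:AB}
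The map $\sigma\mapsto\sigmat$ is a bijection from $\PC\cup\{\emptyset\}$ onto $\PC^+\setminus\PC$.
Hence
\begin{equation}\label{eq:AB}
1+B(x)=(1+x)(1+A(x)).
\end{equation}
\end{lemma}
\begin{proof}
The nonempty partitions violating~\ref{it:c} are the $\sigmat$, each for a unique $\sigma$, and $\tilde\emptyset\in\PC^+$.
Let $\sigma\ne\emptyset$.
Then $\sigmat$ satisfies~\ref{it:b} exactly when $\sigma$ satisfies \ref{it:b} and~\ref{it:c}.
Condition~\ref{it:a} fails exactly when some splitting interval avoids $1$, since a proper initial interval can be replaced by its complement.
The splitting intervals avoiding $1$ are the same for $\sigma$ and $\sigmat$.
This proves the bijection, and~\ref{W3} gives $B=A+x(1+A)$.
\end{proof}

\begin{defi}
A \emph{minimal interval} of $\pi$ is a splitting interval that contains no smaller one.
An \emph{island} is a minimal interval that contains no repeat.
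The \emph{pieces} of $\pi$ are its islands and its repeats, the latter regarded as one-element sets.
\end{defi}

A splitting interval contains a repeat $i$ if and only if it contains $i-1$.
Thus a splitting interval $I$ is minimal exactly when $\pi|_I\in\CO$, and is an island exactly when $\pi|_I\in\PC^+$.

\begin{lemma}\label{lem:pieces}
Every nonempty partition has a minimal interval and a piece.
Distinct minimal intervals are disjoint, and so are distinct pieces.
No repeat comes immediately after an island.
\end{lemma}
\begin{proof}
A shortest splitting interval is minimal, and it either is an island or contains a repeat.
If two minimal intervals meet, their intersection is a splitting interval, so it equals both.
An island contains no repeat $i$, and therefore does not contain $i-1$ either.
\end{proof}

\begin{thm}\label{thm:sieve}
For every multiplicative weight,
\begin{align}
1+B(x)&=D\left(\frac{x}{(1+x)(1+B(x))}\right), \label{eq:BD}\\
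1+C(x)&=D\left(\frac{x}{1+C(x)}\right). \label{eq:CD}
\end{align}
\end{thm}
\begin{proof}
A \emph{marked partition} is a pair $(\pi,M)$, where $M$ is any set of pieces of $\pi\in\Pc$.
A nonempty $\pi$ has at least one piece, so the signs $(-1)^{|M|}$ of its markings cancel.
Therefore
\begin{equation}\label{eq:sum}
\sum_{(\pi,M)}(-1)^{|M|}d(\pi)x^{\|\pi\|}=1.
\end{equation}

Now group the terms by the partition $\rho\in\Pc(m)$ that remains when the marked pieces are deleted.
By Lemma~\ref{lem:pieces}, $(\pi,M)$ is recovered from $\rho$ by inserting
\begin{itemize}[leftmargin=25pt]
\item at the very beginning, a sequence of marked islands;
\item after each of the $m$ atoms, a sequence of marked repeats followed by a sequence of marked islands.
\end{itemize}
The sequences may be empty, and they can be read off from $(\pi,M)$.
Conversely, every choice of $\rho$ and of the sequences gives a marked partition.
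Indeed, an atom inserted into the block of its predecessor is a repeat, and a member of $\PC^+$ inserted as an interval, with its own blocks, is an island.

By \ref{W1} and~\ref{W2}, each inserted repeat contributes a factor $-x$ to the summand, and each inserted $\sigma\in\PC^+$ a factor $-d(\sigma)x^{\|\sigma\|}$.
Summing geometric series, we get $1/(1+x)$ for each of the $m$ sequences of repeats and $1/(1+B(x))$ for each of the $m+1$ sequences of islands.
So~\eqref{eq:sum} reads
\[
\sum_{m\ge0}\;\sum_{\rho\in\Pc(m)}\frac{d(\rho)\,x^m}{(1+x)^m(1+B(x))^{m+1}}=1,
\]
which is~\eqref{eq:BD}.

For~\eqref{eq:CD}, mark minimal intervals in place of pieces.
Then~\eqref{eq:sum} still holds, and the insertions are just $m+1$ arbitrary sequences of members of $\CO$.
Each sequence contributes $1/(1+C(x))$.
\end{proof}

For example, write a partition as a word with one letter for each block.
The two pieces of $p\,\underline{p}\;\underline{qrqr}\,sps$ are underlined, and deleting both leaves $\rho=psps$.
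This $\rho$ has a piece of its own, which does no harm: the proof puts no condition on $\rho$.

\begin{cor}\label{cor:Dy}
For every multiplicative weight, with $F(x)=xD(x)$, formula~\eqref{eq:main} holds, and
\[
\Finv(x)=\frac{x}{1+C(x)},\qquad D(x)=1+C(xD(x)),\qquad C(x)=B\left(\frac{x}{1-x}\right).
\]
\end{cor}
\begin{proof}
Let $y$ be the argument of $D$ in~\eqref{eq:BD}.
Multiplying that equation by $y$ gives $F(y)=x/(1+x)$, so $y=\Finv(x/(1+x))$.
In view of~\eqref{eq:AB}, this is~\eqref{eq:main}.

In the same way, the argument of $D$ in~\eqref{eq:CD} is $\Finv(x)$, which is the first displayed identity.
Hence $1+C=D\circ\Finv$, which is the second.
Finally $1+B(x)=D(y)=1+C(x/(1+x))$, and replacing $x$ by $x/(1-x)$ gives the third.
\end{proof}

It remains to compare our weights with those of~\cite{Dy}.
Take any $a:\PC\to\Cpx$, and extend it by $a(\emptyset)=1$ and by $0$ on the rest of $\Pc$.
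For $\sigma\ne\emptyset$, form $\sigma^\circ$ by deleting all repeats and then deleting the last atom if it lies in the block of $1$.
Let $\pihat$ be the finest noncrossing partition that $\pi$ refines.
(Noncrossing means that there are no atoms $i<j<k<l$ with $i,k$ in one block and $j,l$ in another.)
Written out, the definitions in~\cite{Dy} use the weight $a(\sigma^\circ)$ in the series $A$, $B$ and $C$, and the weight
\begin{equation}\label{eq:d}
d(\pi)=\prod_{V\in\pihat}a\big((\pi|_V)^\circ\big)
\end{equation}
in the series $D$.

\begin{lemma}\label{lem:weights}
The weight~\eqref{eq:d} is multiplicative, and $d(\sigma)=a(\sigma^\circ)$ for $\sigma\in\CO$.
Thus its four series are those of~\cite{Dy}.
\end{lemma}
\begin{proof}
A noncrossing partition stays noncrossing if we restrict it, insert a noncrossing partition as an interval, or insert a repeat.
So, by minimality, $\pihat$ is the union of $\widehat{\pi|_I}$ and $\widehat{\pi-I}$ when the interval $I$ splits $\pi$, and $\pihat-i=\widehat{\pi-i}$ when $i$ is a repeat.
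The first fact gives~\ref{W1}.
The second gives~\ref{W2}, since deleting a repeat from $\pi|_V$ does not change $(\pi|_V)^\circ$.

In a noncrossing partition, a block $V$ minimizing $\max V-\min V$ is an interval.
For $\sigma\in\CO$, such a block of $\hat\sigma$ splits $\sigma$, so it contains every atom.
Hence $d(\sigma)=a(\sigma^\circ)$.
If $\sigma\in\PC\cup\{\emptyset\}$, then $\sigmat\in\PC^+$ by the bijection of Lemma~\ref{lem:AB}, so $d(\sigmat)=a(\sigma)=d(\sigma)$.
This is~\ref{W3}.
\end{proof}

\section{The series for random Vandermonde matrices}\label{sec:vdm}

The limiting moments of random Vandermonde matrices studied in~\cite{RD,BD} are sums of integrals indexed by partitions.
These integrals obey analogues of \ref{W1}--\ref{W3}, so the same sieve applies to them.

Let $\Bc$ be the algebra of bounded Borel functions on $(0,1]$, each extended by zero to $\Reals$, and let $\tau(g)=\int_0^1g$.
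It contains $C[0,1]$, by restriction.
For $\pi\in\Pc(n)$, let $H_\pi$ be the space of all $u\in\Reals^n$ whose coordinates sum to zero on each block.
Give it Lebesgue measure in the coordinates left after omitting one from each block.
The choice is immaterial, since the changes of coordinates have determinant $\pm1$.
For $g_0,\ldots,g_n\in\Bc$ and $0<t\le1$, put
\[
L_\pi(g_0,\ldots,g_n)(t)=\int_{H_\pi}\prod_{p=0}^ng_p(s_p)\,du,\qquad s_p=t+u_1+\cdots+u_p.
\]
The integrand vanishes unless all $|u_p|\le1$, so $L_\pi$ takes values in $\Bc$.
We have $L_\emptyset(g_0)=g_0$.
For $n\ge1$, since $s_0=s_n=t$, we can write
\[
L_\pi(g_0,\ldots,g_n)=g_0\,\Lambda_\pi(g_1,\ldots,g_{n-1})\,g_n,
\]
and $\Lambda_\pi$ is the map defined in \cite[Section~2]{BD}.

Extend $\tau$ and $L_\pi$ to $\Bc[[x]]$, linearly over $\Cpx[[x]]$ in each argument.
For $g\in x\Bc[[x]]$, let $A(g)$, $B(g)$, $C(g)$ and $D(g)$ now be the sums of $L_\pi(1,g,\ldots,g)$ over $\PC$, $\PC^+$, $\CO$ and $\Pc$, and let $F(g)=gD(g)$.
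Taking $g=xh$ with $h\in C[0,1]$ gives the series of \cite[Section~3]{Dy}, with $x$ recording the degree.

The next lemma contains the reduction rules that~\cite{Dy} quotes from \cite[Section~4]{BD}.
We include a proof.

\begin{lemma}\label{lem:L}
For $\pi\in\Pc(n)$, the function $L_\pi(g_0,\ldots,g_n)$ equals
\begin{enumerate}[label=\textup{(L\arabic*)},leftmargin=38pt]
\item\label{L1} $L_{\pi-I}\big(g_0,\ldots,g_{p-1},L_{\pi|_I}(g_p,\ldots,g_q),g_{q+1},\ldots,g_n\big)$, if the interval $I=\{p+1,\ldots,q\}$ splits $\pi$;
\item\label{L2} $\tau(g_{i-1})\,L_{\pi-i}(g_0,\ldots,g_{i-2},g_i,\ldots,g_n)$, if $i$ is a repeat;
\item\label{L3} $g_0g_n\,\tau\big(L_\sigma(1,g_1,\ldots,g_{n-1})\big)$, if $\pi=\sigmat$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each case is Fubini's theorem.
In~\ref{L1} we have $H_\pi=H_{\pi-I}\times H_{\pi|_I}$ and $s_q=s_p$.
Only $s_{p+1},\ldots,s_{q-1}$ depend on the second factor, and we integrate over it first.

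In~\ref{L2}, form $u'$ from $u$ by replacing the two coordinates $u_{i-1},u_i$ with their sum.
Then $u\mapsto(u',u_{i-1})$ is a measure-preserving bijection from $H_\pi$ to $H_{\pi-i}\times\Reals$.
For fixed $u'$, only $s_{i-1}=s_{i-2}+u_{i-1}$ depends on $u_{i-1}$, and integration in that variable gives $\tau(g_{i-1})$.

In~\ref{L3}, both sides are $g_0g_1$ if $n=1$.
Otherwise put $u'=(u_1+u_n,u_2,\ldots,u_{n-1})$ and $t'=t-u_n=s_{n-1}$.
Then $u\mapsto(u',t')$ is a measure-preserving bijection from $H_\pi$ to $H_\sigma\times\Reals$, and $s_p=t'+u'_1+\cdots+u'_p$ for $1\le p\le n-1$.
Integrate over $u'$ and then over $t'$, which the factor $g_{n-1}(t')$ confines to $(0,1]$.
\end{proof}

\begin{prop}
For every $g\in x\Bc[[x]]$,
\begin{align*}
B(g)&=g+\tau(A(g))\,g+A(g), & C(g)&=B\left(\frac{g}{1-\tau(g)}\right),\\
D(g)&=1+C(gD(g)), & \Finv(g)&=\frac{g}{1+C(g)}.
\end{align*}
\end{prop}
\begin{proof}
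The first identity follows from~\ref{L3} and the bijection of Lemma~\ref{lem:AB}.

As in~\eqref{eq:sum}, the sum of $(-1)^{|M|}L_\pi(1,g,\ldots,g)$ over all marked partitions is $1$.
Reduce each term to its remainder $\rho\in\Pc(m)$, deleting first the marked repeats and then the marked islands from left to right.
By~\ref{L2}, a repeat contributes the scalar $-\tau(g)$.
By~\ref{L1}, an island $\sigma$ multiplies an argument of $L_\rho$ by $-L_\sigma(1,g,\ldots,g)$, namely the argument numbered $j$ if exactly $j$ atoms of $\rho$ precede the island.
Summing the geometric series and using multilinearity, we obtain
\[
\sum_{m\ge0}\;\sum_{\rho\in\Pc(m)}\frac1{(1+\tau(g))^m}\,
L_\rho\left(\frac1{1+B(g)},\frac g{1+B(g)},\ldots,\frac g{1+B(g)}\right)=1.
\]
Marking minimal intervals gives the same equation with $C$ in place of $B$ and without the powers of $1+\tau(g)$.
These two equations say
\[
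1+B(g)=D\left(\frac{g}{(1+\tau(g))(1+B(g))}\right),\qquad
1+C(g)=D\left(\frac{g}{1+C(g)}\right).
\]

The map $F$ is a bijection of $x\Bc[[x]]$, because the coefficient of $x^n$ in $F(g)-g$ involves only coefficients of $g$ of degree less than $n$.
As in Corollary~\ref{cor:Dy}, the two arguments of $D$ are therefore $\Finv\big(g/(1+\tau(g))\big)$ and $\Finv(g)$.
This gives the formula for $\Finv$, and also $1+C=D\circ\Finv$, which is the formula for $D$.
It follows that $B(g)=C\big(g/(1+\tau(g))\big)$.
Replacing $g$ by $g/(1-\tau(g))$ gives the formula for $C$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAK}
M.~H. Albert, M.~D. Atkinson and M.~Klazar,
\emph{The enumeration of simple permutations},
J. Integer Seq. \textbf{6} (2003), Article 03.4.4; arXiv:math/0304213.

\bibitem{Be}
J.~S. Beissinger,
\emph{The enumeration of irreducible combinatorial objects},
J. Combin. Theory Ser.~A \textbf{38} (1985), 143--169.

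\bibitem{BGC}
A.~Boag, E.~Gull and G.~Cohen,
\emph{Inclusion-exclusion principle for many-body diagrammatics},
arXiv:1807.00290 (2018).

\bibitem{BD}
M.~Boedihardjo and K.~Dykema,
\emph{Asymptotic $*$-moments of some random Vandermonde matrices},
Adv. Math. \textbf{318} (2017), 1--45; arXiv:1602.02815.

\bibitem{CC}
G.~Cerbai and A.~Claesson,
\emph{Simple Cayley permutations},
arXiv:2609.19078 (2026).

\bibitem{Dy}
K.~J. Dykema,
\emph{Generating functions for purely crossing partitions},
Australas. J. Combin. \textbf{66} (2016), 276--287; arXiv:1602.03469.
Statement numbers refer to the arXiv version.

\bibitem{FS}
P.~Flajolet and R.~Sedgewick,
\emph{Analytic Combinatorics},
Cambridge University Press, 2009.

\bibitem{Kl}
M.~Klazar,
\emph{Bell numbers, their relatives, and algebraic differential equations},
J. Combin. Theory Ser.~A \textbf{102} (2003), 63--87.

\bibitem{Le}
F.~Lehner,
\emph{Free cumulants and enumeration of connected partitions},
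European J. Combin. \textbf{23} (2002), 1025--1031.

\bibitem{RD}
{\O}.~Ryan and M.~Debbah,
\emph{Asymptotic behavior of random Vandermonde matrices with entries on the unit circle},
IEEE Trans. Inform. Theory \textbf{55} (2009), 3115--3147.

\end{thebibliography}

\end{document}
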